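# THE GAP OF THE GIBBS SAMPLER FOR GAUSSIANS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

A short proof is given of Amit's theorem on the Gibbs sampler with uniform random sweep. For a Gaussian density on $R^n$ whose inverse covariance matrix has unit diagonal and smallest eigenvalue $\lambda_m$, the second eigenvalue of the Markov operator is $1-\lambda_m/n$, and it is attained by a linear function. The proof consists of evaluating the leading term of a polynomial eigenfunction at the point of an ellipsoid where that term is largest. No Hermite expansions, tensor products or functional inequalities are used.

*AMS subject classifications.* 60J05, 47B38.

*Key words and phrases.* Gibbs sampler, spectral gap, polynomial eigenfunctions.

## 1. Introduction

The Gibbs sampler simulates a distribution by redrawing one coordinate at a time from its conditional law. Its rate of convergence is seldom known exactly, so the Gaussian case is an important standard of comparison.

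Let $X$ have a Gaussian density $\phi$ on $R^n$ with mean zero and positive definite inverse covariance matrix $Q$, where $Q_{ii}=1$ for all $i$. Every Gaussian density takes this form after its coordinates are shifted and rescaled, which does not affect the spectrum of the sampler. For $f\in L_2(\phi)$ set

$$P_if(x)=E\big(f(X)\mid X_j=x_j,\ j\ne i\big),\qquad L=\frac1n\sum_{i=1}^nP_i .$$

Thus $L$ describes the update of one uniformly chosen coordinate. Each $P_i$ is an orthogonal projection that fixes constants and preserves means. Hence $L$ is bounded, self-adjoint and nonnegative, and it preserves the space $L_2^0$ of functions with mean zero. The gap of $L$ is one minus its norm on $L_2^0$.

Amit [(1996), Theorem 1] proved that the gap is $\lambda_m/n$, where $\lambda_m$ is the smallest eigenvalue of $Q$, and that it is attained by a linear function. The difficulty is to show that no nonlinear function converges more slowly. Amit uses a generating function to compute the matrix of $L$ in a Hermite basis, identifies its entries as normalized block sums of averaged tensor powers, bounds its eigenvalues by those of the tensors, and then compares tensors of successive orders. Chimisov, Łatuszyński and Roberts (2018) adapt this argument to unequal selection probabilities.

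A second line of work passes through stronger inequalities for entropy. Courtade [(2024), Theorem 5] derives a variance inequality containing the required bound by linearizing a Brascamp–Lieb inequality, whose proof there rests on stochastic calculus. The bound also follows from the entropy contraction that Ascolani, Lavenant and Zanella (2024) obtain with transport maps. Caputo and Salez (2024) prove it by a curvature method when $I-Q$ is irreducible and substochastic.

There are also short arguments based on conditional correlations of pairs of coordinates; see Leake and Li [(2026), Theorem 1 and Remark 4] and the references there. They are sharp when the off-diagonal entries of $Q$ are nonpositive, but they depend only on the numbers $|Q_{ij}|$ and do not give the full theorem. When $n=3$ and all off-diagonal entries are $1/2$, they give no positive bound, whereas the gap is $1/6$.

The purpose of this note is to prove the full theorem without computing the action of $L$ on a basis and without proving a stronger inequality first. An update is a linear map followed by additive noise, and the noise does not affect the leading term of a polynomial. Inside an ellipsoid, a leading term of degree two or more is dominated by a multiple of the quadratic form of $Q$, with equality at one boundary point. Evaluating the eigenvalue equation at that point gives the bound for all these degrees at once. Beyond finite-dimensional linear algebra, the proof needs only the density of polynomials in $L_2(\phi)$, which the Hermite argument needs as well.

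The ingredients have precedents. The description of an update as a Gauss–Seidel step plus noise is in Goodman and Sokal (1989), and the action of $L$ on linear functions is in Amit (1996). Inequality (3) below is the one-step estimate for randomized coordinate descent of Leventhal and Lewis (2010); compare Strohmer and Vershynin (2009). Reading eigenvalues from leading terms is a standard device, used for example by Metafune, Pallara and Priola (2002) and by Diaconis, Khare and Saloff-Coste (2008). Closest in spirit is the work of Kim, Quattropani and Sau (2025) and Caputo, Quattropani and Sau (2026) on stochastic exchange models, where polynomials of high degree are controlled through a nonnegative quadratic function of an auxiliary process. The contribution here is the combination of these ideas into a direct proof of Amit's theorem.

Section 2 contains the proof, and the standard density argument is recalled in the Appendix. Section 3 gives two by-products that the proof does not use. Amit's separate perturbation formula for the two-block sampler is not considered.

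## 2. The gap for the random sweep

Let $e_1,\dots,e_n$ be the standard basis of $R^n$ and write

$$q(x)=\langle x,Qx\rangle,\qquad T_ix=x-(Qx)_i\,e_i,\qquad \rho=1-\frac{\lambda_m}{n}.$$

*One update.* Since $Q_{ii}=1$, we have $q(x+te_i)=q(x)+2t(Qx)_i+t^2$. Taking $t=s-(Qx)_i$ gives

$$q(T_ix+se_i)=q(x)-(Qx)_i^2+s^2. \tag{1}$$

On the line $\{T_ix+se_i: s\in R\}$, which consists of the points agreeing with $x$ off the $i$th coordinate, $\phi$ is therefore proportional to $e^{-s^2/2}$. So, with $\xi$ a standard normal variable,

$$Lf(x)=\frac1n\sum_{i=1}^nEf(T_ix+\xi e_i). \tag{2}$$

Putting $s=0$ in (1) and using $Q^2\ge\lambda_mQ$, we also find that $q(T_ix)\le q(x)$ and

$$\frac1n\sum_{i=1}^nq(T_ix)=q(x)-\frac1n|Qx|^2\le\rho\,q(x). \tag{3}$$

*Polynomials.* For a linear function $f(x)=\langle a,x\rangle$, formula (2) reads

$$Lf(x)=\langle (I-Q/n)a,\,x\rangle. \tag{4}$$

More generally, let $f$ be a polynomial of degree $k$, and let $h$ be its homogeneous part of degree $k$. In the expansion of $f(T_ix+\xi e_i)$, every term containing $\xi$ has degree less than $k$ in $x$. Hence

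$$Lf(x)=\frac1n\sum_{i=1}^nh(T_ix)+\text{a polynomial of degree less than }k. \tag{5}$$

**LEMMA 1.** *If $f$ is a nonconstant polynomial and $Lf=\mu f$, then $\mu\le\rho$.*

PROOF. Let $k$ and $h$ be as above. Comparing terms of degree $k$ in (5) gives

$$\mu\,h(x)=\frac1n\sum_{i=1}^nh(T_ix).$$

If $k=1$, the right side is $h((I-Q/n)x)$. Thus $\mu$ is an eigenvalue of $I-Q/n$, and $\mu\le\rho$.

If $k\ge2$, let $u$ maximize $|h|$ on the ellipsoid $\{q=1\}$, and scale $f$ so that $h(u)=1$. By homogeneity, $|h(y)|\le q(y)^{k/2}$ for all $y$. Since $q(T_iu)\le1$, inequality (3) gives

$$\mu=\frac1n\sum_{i=1}^nh(T_iu)\le\frac1n\sum_{i=1}^nq(T_iu)^{k/2}\le\frac1n\sum_{i=1}^nq(T_iu)\le\rho. \tag{6}$$

This proves the lemma. □

**THEOREM 1** [Amit (1996)]. *Let $\phi$ be a centered Gaussian density on $R^n$ whose inverse covariance matrix $Q$ has unit diagonal and smallest eigenvalue $\lambda_m$. Then the norm of $L$ on $L_2^0$ is $\rho=1-\lambda_m/n$, so that $\mathrm{GAP}(L)=\lambda_m/n$. The number $\rho$ is the second largest eigenvalue of $L$. If $Qb=\lambda_mb$ and $|b|=1$, then $B(x)=\sqrt{\lambda_m}\,\langle b,x\rangle$ is a corresponding eigenfunction of norm one.*

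PROOF. Let $V_d$ be the finite-dimensional space of polynomials with mean zero and degree at most $d$, where $d\ge1$. By (5), $L$ maps $V_d$ into itself. Since $L$ is self-adjoint and nonnegative, its norm on $V_d$ is an eigenvalue, which is at most $\rho$ by Lemma 1. The union of the spaces $V_d$ is dense in $L_2^0$, so the norm of $L$ on $L_2^0$ is at most $\rho$.

Conversely, $LB=\rho B$ by (4), and $B$ has mean zero and variance $\lambda_m\langle b,Q^{-1}b\rangle=1$. □

## 3. Eigenfunctions and block updates

The case of equality in (6) identifies the whole eigenspace.

**COROLLARY 1.** *In the setting of Theorem 1, suppose that $Q\ne I$. Then the solutions of $Lf=\rho f$ in $L_2(\phi)$ are exactly the functions $\langle b,x\rangle$ with $Qb=\lambda_mb$.*

PROOF. Suppose some solution is a polynomial of degree $k\ge2$. Then (6) is a chain of equalities for every choice of the maximizer $u$. The last equality says that $|Qu|^2=\lambda_mq(u)$, so every maximizer lies in $W=\ker(Q-\lambda_mI)$. Equality in the first inequality shows that each $T_iu$ is zero or a multiple of a maximizer, so $T_iu\in W$ too. Hence $u-T_iu=\lambda_mu_ie_i\in W$. Choosing $i$ with $u_i\neq0$ gives $e_i\in W$, and so $\lambda_m=Q_{ii}=1$. Since $Q$ has trace $n$, this forces $Q=I$, a contradiction.

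Now let $f$ be any solution. It has mean zero because $\rho\ne1$. The orthogonal projection onto $V_d$ commutes with $L$, since $V_d$ is invariant and $L$ is self-adjoint. The projections of $f$ are therefore polynomial solutions and lie in $V_1$. They converge to $f$, so $f\in V_1$, and (4) completes the proof. □

REMARK. The condition $Q\neq I$ is needed. When $Q=I$, every function in $L_2^0$ that depends on a single coordinate has eigenvalue $1-1/n$.

REMARK. The proof of Theorem 1 also gives the known formula for weighted block updates; compare Chimisov, Łatuszyński and Roberts (2018) and Courtade (2024). Suppose a nonempty set $A$ of coordinates is redrawn with probability $p_A$. Let $R_A$ be the inverse of the principal submatrix $Q_{AA}$, padded with zeros to size $n\times n$, and put $R=\sum_Ap_AR_A$ and $T_A=I-R_AQ$. Completing the square shows that an update sends $x$ to $T_Ax+\xi_A$, where $\xi_A$ is centered Gaussian with covariance $R_A$, and that

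$$q(T_Ax)=q(x)-\langle Qx,R_AQx\rangle\le q(x).$$

If $\gamma$ is the smallest eigenvalue of $Q^{1/2}RQ^{1/2}$, then (3) holds with weights $p_A$ and $\rho=1-\gamma$. The matrix in (4) becomes $I-QR$, whose largest eigenvalue is also $1-\gamma$. The rest of the argument is unchanged, and the gap is $\gamma$.

## APPENDIX

**Density of polynomials.** Suppose $g\in L_2(\phi)$ is orthogonal to all polynomials. For each $t\in R^n$, the function $e^{|t||x|}|g(x)|\phi(x)$ is integrable by the Cauchy–Schwarz inequality. The power series of $e^{\sqrt{-1}\langle t,x\rangle}$ can therefore be integrated against $g\phi$ term by term, and every term vanishes. Thus $g\phi$ has Fourier transform zero, and $g=0$. Polynomials are consequently dense in $L_2(\phi)$. Subtracting means shows that polynomials with mean zero are dense in $L_2^0$.
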